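\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cf}{\widehat{\mu}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Probability bounds for sums of $n$ identically distributed random variables under $(n-1)$-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ real random variables have a fixed common law $\mu$ and that any $n-1$ of them are independent. Let $\Delta_n$ be the largest possible Kolmogorov distance between their sum and the independent sum. We prove that $\sqrt n\,\Delta_n$ converges for every $\mu$, and that the limit is positive if and only if $\mu$ has finite variance and its characteristic function has a real zero. In that case we find the sharp bounds on the distribution function of the sum up to $o(n^{-1/2})$, in terms of an extremal problem on the line. The limit is at most $\sqrt{3/(2\pi)}$, with equality only for uniform laws on intervals. We also find the rate for classes of laws whose characteristic functions have no zeros and decay regularly. For normal marginals, $\Delta_n\sim\sqrt{\pi/(2n\log n)}$.
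\end{abstract}

\noindent{\small\textit{Keywords:} $(n-1)$-wise independence, probability bounds, Makarov bounds, characteristic function, Tauberian theorem, tiling}

\noindent{\small\textit{2020 MSC:} 60E15, 60E10, 60F05}

\section{Introduction}\label{sec:intro}

Let $\mu$ be a probability measure on $\R$ other than a point mass, let $X$ have law $\mu$, and let $\cf(\xi):=Ee^{i\xi X}$. For $n\ge2$, let $\cP_n$ be the set of joint laws of $X_1,\dots,X_n$ under which each $X_j$ has law $\mu$ and any $n-1$ of the variables are mutually independent. Write $P_0\in\cP_n$ for the product law and $E_0$ for its expectation. Put $S_n:=X_1+\dots+X_n$ and $F_n(t):=P_0(S_n\le t)$. The sharp bounds on the distribution function of the sum under $(n-1)$-wise independence are
\[
U_n(t):=\sup_{P\in\cP_n}P(S_n\le t),\qquad L_n(t):=\inf_{P\in\cP_n}P(S_n\le t),
\]
and the largest error caused by assuming mutual independence is
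\[
\Delta_n:=\sup_{t\in\R}\max\{U_n(t)-F_n(t),\,F_n(t)-L_n(t)\}.
\]
In all asymptotic statements, $\mu$ is fixed and $n\to\infty$.

Two cases are understood. For $n=2$ the dependence is unrestricted, and the sharp bounds are those of Makarov \cite{Makarov} and R\"uschendorf \cite{Ruschendorf}. For indicators of events, Natarajan, Ramachandra and Tan \cite{NRT} found the sharp bounds for every $n$, allowing unequal probabilities. When all the events have probability $a$, their formula gives
\begin{equation}\label{eq:coin}
\Delta_n\sim\frac1{\sqrt{2\pi n}}\ \text{ if }a=\tfrac12,\qquad
\Delta_n\le\big(2\min(a,1-a)\big)^{n-1}\ \text{ if }a\ne\tfrac12 .
\end{equation}
So the error is exponentially small for every biased coin, but of order $n^{-1/2}$ for the fair coin. We ask which property of the fair coin is responsible, what replaces \eqref{eq:coin} for a general law, and which law is the worst. The following construction suggests the answer to the first question.

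\begin{example}[Dependence through the sum]\label{ex:construction}
Let $\psi\ge-1$ be a bounded Borel function with $E\psi(x+X)=0$ for all $x\in\R$. Then $dP=(1+\psi(S_n))\,dP_0$ belongs to $\cP_n$, because integrating the density over any one variable gives $1$. If $\cf(\lambda)=0$, we may take $\psi(x)=\cos\lambda x$. For the fair coin and $\lambda=\pi$, this is the classical example of bits conditioned to have an even sum. The characteristic function of a biased coin has no real zero.
\end{example}

\subsection*{Overview}
Section \ref{sec:fourier} shows that $(n-1)$-wise independence nearly determines the characteristic function of $S_n$ wherever $\cf$ is not small (Proposition \ref{prop:cf}), and turns this into bounds on distribution functions.

Section \ref{sec:bounds} treats laws with finite variance $\sigma^2$. We define a length $\kappa$ that depends only on the set of real zeros of $\cf$ and is positive exactly when this set is nonempty. Theorem \ref{thm:main} states that $U_n-F_n$ and $F_n-L_n$ both equal $\kappa$ times the approximating normal density of $S_n$, up to $o(n^{-1/2})$. To this accuracy, the laws in Example \ref{ex:construction} are extremal in $\cP_n$. The same expansion holds under $(n-o(n))$-wise independence (Corollary \ref{cor:nd}).

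Section \ref{sec:extremal} proves that $\kappa\le\sqrt3\,\sigma$, with equality only for uniform laws on intervals (Theorem \ref{thm:sqrt3}). This gives the best constant in $\lim\sqrt n\,\Delta_n\le\sqrt{3/(2\pi)}$, a bound that needs no moment assumption (Corollary \ref{cor:universal}).

Section \ref{sec:zerofree} treats characteristic functions without zeros, assuming a finite moment of some positive order and regular decay of $|\cf|$. The rate is then set by the frequency at which $|\cf|$ falls to $n^{-1/2}$ (Theorem \ref{thm:zerofree}). Section \ref{sec:examples} evaluates the bounds for standard laws and compares them with the Makarov bounds.

\section{Fourier analysis of $(n-1)$-wise independence}\label{sec:fourier}

For any joint law $P$ of $X_1,\dots,X_n$, write
\[
D(t):=P(S_n\le t)-F_n(t),\qquad \delta(\xi):=Ee^{i\xi S_n}-\cf(\xi)^n .
\]
We begin by expanding a product around its mean, a familiar step in the study of limited independence (see for example \cite{GY}).

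\begin{proposition}\label{prop:cf}
If $P\in\cP_n$, then $|\delta(\xi)|\le(1-|\cf(\xi)|^2)^{n/2}$ for all $\xi\in\R$.
\end{proposition}

\begin{proof}
Expand $\prod_j(e^{i\xi X_j}-\cf(\xi))$. Every term other than $e^{i\xi S_n}$ involves at most $n-1$ variables, and so has the same mean under $P$ and $P_0$. The product has mean zero under $P_0$. Hence
\[
\delta(\xi)=E\prod_{j=1}^n\big(e^{i\xi X_j}-\cf(\xi)\big).
\]
Apply the Cauchy--Schwarz inequality to the last factor and the product of the other $n-1$, which are independent. Each factor has second absolute moment $1-|\cf(\xi)|^2$.
\end{proof}

To pass to distribution functions we use Beurling's extremal functions. Our convention is $\widehat g(\xi)=\int e^{i\xi x}g(x)\,dx$. For $\lambda>0$, let
\[
K_\lambda(x):=\Big(\frac{\sin(\lambda x/2)}{\lambda x/2}\Big)^2=\frac1\lambda\int_{-\lambda}^{\lambda}\Big(1-\frac{|\xi|}\lambda\Big)e^{i\xi x}\,d\xi,
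\]
so that $\int K_\lambda=2\pi/\lambda$. By \cite[Lemma 5 and Theorem 6]{Vaaler}, there is an even integrable function $J_\lambda$ of integral $1$, with $0\le\widehat J_\lambda\le\one_{[-\lambda,\lambda]}$, such that
\[
B^-_\lambda\le\one_{[0,\infty)}\le B^+_\lambda,\qquad\text{where}\quad B^\pm_\lambda(x):=\int_{-\infty}^xJ_\lambda\pm\tfrac12K_\lambda(x).
\]
The errors $b^\pm_\lambda:=|B^\pm_\lambda-\one_{[0,\infty)}|$ therefore satisfy
\begin{equation}\label{eq:beurling}
0\le b_\lambda^\pm\le K_\lambda,\qquad \int b_\lambda^\pm=\frac\pi\lambda,\qquad
E_0b_\lambda^\pm(t-S_n)\le\frac1\lambda\int_{-\lambda}^\lambda|\cf|^n .
\end{equation}
The next lemma is a form of the smoothing inequality of Prawitz \cite{Prawitz}.

\begin{lemma}\label{lem:smoothing}
For any joint law $P$, any $\lambda>0$, any $t\in\R$ and either sign,
\[
\pm D(t)\le E_0b_\lambda^\pm(t-S_n)+2\int_0^\lambda\frac{|\delta(\xi)|}{\xi}\,d\xi .
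\]
\end{lemma}

\begin{proof}
Assume that the integral is finite. Since $B^-_\lambda\le\one_{[0,\infty)}\le B^+_\lambda$,
\begin{equation}\label{eq:sandwich}
\pm D(t)\le E_0b^\pm_\lambda(t-S_n)+\big|EB^\pm_\lambda(t-S_n)-E_0B^\pm_\lambda(t-S_n)\big| .
\end{equation}
The primitive of $J_\lambda$ contributes
\[
(D*J_\lambda)(t)=\frac1{2\pi}\int_{-\lambda}^\lambda\widehat J_\lambda(\xi)\frac{\delta(\xi)}{-i\xi}e^{-i\xi t}\,d\xi
\]
to the last difference; the two sides agree because they have the same derivative and vanish at $-\infty$. The term $K_\lambda/2$ contributes at most $\lambda^{-1}\int_0^\lambda|\delta|$ in absolute value. Finally, $1/\pi+1<2$.
\end{proof}

Recall Bernstein's inequality: $\|g'\|_\infty\le\lambda\|g\|_\infty$ for an entire function $g$ of exponential type at most $\lambda$ that is bounded on $\R$.

\begin{lemma}\label{lem:apriori}
For every $\mu$, $\Delta_n=O(n^{-1/2})$. If $EX^2=\infty$, then $\Delta_n=o(n^{-1/2})$.
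\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. Since $1-|\cf(\xi)|^2=E[1-\cos\xi(X-X')]$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf_{\xi\to0}\frac{1-|\cf(\xi)|^2}{\xi^2}\ge\frac12E(X-X')^2\in(0,\infty].
\end{equation}
So we can fix $c,\lambda>0$ such that $|\cf(\xi)|\le e^{-c\xi^2}$ on $[-\lambda,\lambda]$ and $E\min(2,\lambda|X|)\le1/2$.

Put $\nabla_xg(t):=g(t-x)-g(t)$. The functions $B^\pm_\lambda$ have exponential type at most $\lambda$ and are bounded by $2$. Applying Bernstein's inequality $n$ times gives
\[
|\nabla_{X_1}\cdots\nabla_{X_n}B_\lambda^\pm(t)|\le2\prod_{j=1}^n\min(2,\lambda|X_j|).
\]
Under any law in $\cP_n$, the right side has mean at most $2^{3-n}$. The iterated difference equals $B^\pm_\lambda(t-S_n)$ plus terms involving at most $n-1$ variables each. Hence the last term in \eqref{eq:sandwich} is at most $2^{4-n}$, and by \eqref{eq:beurling},
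\[
\Delta_n\le\frac1\lambda\int_{-\lambda}^\lambda|\cf|^n+2^{4-n}=O(n^{-1/2}).
\]
If $EX^2=\infty$, the limit in \eqref{eq:fatou} is infinite. Substituting $\xi=u/\sqrt n$ and using dominated convergence shows that the integral is $o(n^{-1/2})$.
\end{proof}

\section{Probability bounds for marginals with finite variance}\label{sec:bounds}

In this section and the next, we assume the following.

\begin{assumption}\label{ass:variance}
The law $\mu$ has mean $m$ and variance $\sigma^2\in(0,\infty)$.
\end{assumption}

Let $Z:=\{\xi\in\R:\cf(\xi)=0\}$. This set is closed and symmetric. Let $\lambda_0$ be its least positive element, with $\lambda_0=\infty$ if $Z$ is empty. Let $\cG$ be the set of bounded right-continuous functions $G:\R\to\R$ such that
\begin{equation}\label{eq:G}
x+G(x)\text{ is nondecreasing},\qquad EG(x-X)=0\ \text{ for all }x\in\R,
\end{equation}
and define
\begin{equation}\label{eq:kappa}
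\kappa:=\sup_{G\in\cG}G(0).
\end{equation}
By \eqref{eq:G}, the translates of $\mu$, weighted by the nonnegative measure $dx+dG$, add up to Lebesgue measure. Thus $\kappa$ measures how uneven a weighted tiling of the line by $\mu$ can be. The link between tilings and Fourier zeros is classical (see \cite{KL}).

Let $\cT$ be the set of integrable functions whose Fourier transform is $C^1$ and has compact support disjoint from $Z$. The next lemma combines Wiener's division argument \cite{Wiener} with the Beurling--Pollard argument for spectral synthesis \cite{Pollard}. We include the short proof.

\begin{lemma}\label{lem:synthesis}
For a bounded right-continuous function $G$, the following are equivalent:
\begin{enumerate}
\item[(a)] $G*g=0$ for all $g\in\cT$;
\item[(b)] $EG(x-X)=0$ for all $x$;
\item[(c)] $EG(x+X)=0$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $X$ by $-X$ does not change $Z$, so it suffices to compare (a) and (b). By the Cauchy--Schwarz inequality and Plancherel's theorem, every compactly supported $C^1$ function $v$ is the Fourier transform of a function $g$ with
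\begin{equation}\label{eq:carlson}
\|g\|_1\le C\|v\|_2^{1/2}\|v'\|_2^{1/2},
\end{equation}
where $C$ is an absolute constant. Note also that $\cf$ is $C^1$.

Assume (b) and let $g\in\cT$. Then $\widehat g/\cf$ is the transform of an integrable function $g_1$, and $G*g=G*\mu*g_1=0$.

Assume (a). Let $k$ be a Schwartz function of integral $1$ whose transform has compact support. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $v_\epsilon:=\cf\,\widehat k\,\chi(|\cf|^2/\epsilon^2)$. As $\epsilon\to0$, we have $\|v_\epsilon\|_\infty=O(\epsilon)$ and $\|v_\epsilon'\|_\infty=O(1)$, and the supports stay in a fixed compact set. Moreover, $\cf\,\widehat k-v_\epsilon$ is the transform of an element of $\cT$. By \eqref{eq:carlson}, $\mu*k$ lies in the $L^1$ closure of $\cT$, so $G*\mu*k=0$. Rescaling $k$ to an approximate identity gives $G*\mu=0$ almost everywhere. Right continuity gives (b).
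\end{proof}

In particular, $\cG$ and $\kappa$ depend only on $Z$. The set $\cG$ is closed under translation. By (a), it is also closed under passing from $G$ to the right-continuous version of $-G(-x)$. Therefore
\begin{equation}\label{eq:symmetry}
\kappa=\sup_{G\in\cG}\|G\|_\infty=-\inf_{G\in\cG}G(0).
\end{equation}
Averaging $G(x+y)$ against a smooth probability density compactly supported in $0<y<\epsilon$ gives another element of $\cG$, whose value at $0$ tends to $G(0)$ as $\epsilon\to0$. So in \eqref{eq:kappa} and \eqref{eq:symmetry} we may restrict to smooth $G$ with bounded derivative.

The upper bound in the next lemma is a one-sided form of Bohr's inequality (see \cite{Hormander,Vaaler}).

\begin{lemma}\label{lem:firstzero}
$1/\lambda_0\le\kappa\le\pi/\lambda_0$. In particular, $\kappa$ is finite, and $\kappa>0$ if and only if $\cf$ has a real zero.
\end{lemma}

\begin{proof}
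For the lower bound take $G(x)=\lambda_0^{-1}\cos\lambda_0x$, or $G=0$ if $\lambda_0=\infty$. For the upper bound, let $G\in\cG$ be smooth with bounded derivative, and let $\lambda<\lambda_0$. The function $(B_\lambda^+)'$ is integrable and its transform vanishes outside $[-\lambda,\lambda]$. It equals its convolution with any $g\in\cT$ whose transform is $1$ on that interval. Hence $G*(B^+_\lambda)'=0$. Integrating by parts and using $G'\ge-1$,
\[
0=\int G(-x)(B_\lambda^+)'(x)\,dx=G(0)+\int G'(-x)b^+_\lambda(x)\,dx\ge G(0)-\frac\pi\lambda .
\]
Let $\lambda\uparrow\lambda_0$.
\end{proof}

We also need the local limit theorems of Gnedenko and Stone (see \cite{Stone} and \cite[Section 3.5]{Durrett}). If $\mu$ is a lattice law with maximal span $h$, translate it so that $X\in h\Z$, and take $t_n\in h\Z$. Otherwise let $t_n\in\R$ be arbitrary. Let $\varphi$ be the standard normal density, and suppose that
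\begin{equation}\label{eq:c}
\varphi\Big(\frac{t_n-nm}{\sigma\sqrt n}\Big)\to c\ge0 .
\end{equation}
Then the measures $\sigma\sqrt n\,P_0(S_n-t_n\in\cdot)$ give uniformly bounded mass to intervals of length $1$. They converge vaguely to $c$ times Lebesgue measure in the nonlattice case, and to $ch$ times counting measure on $h\Z$ in the lattice case. The same holds with $S_{n-1}$ in place of $S_n$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:variance} hold and let $\kappa$ be given by \eqref{eq:kappa}. Then, uniformly in $t\in\R$,
\begin{align*}
U_n(t)&=F_n(t)+\frac{\kappa}{\sigma\sqrt n}\,\varphi\Big(\frac{t-nm}{\sigma\sqrt n}\Big)+o(n^{-1/2}),\\
L_n(t)&=F_n(t)-\frac{\kappa}{\sigma\sqrt n}\,\varphi\Big(\frac{t-nm}{\sigma\sqrt n}\Big)+o(n^{-1/2}).
\end{align*}
\end{theorem}

\begin{proof}
In the lattice case, translate $\mu$ as above. Then $U_n$, $L_n$ and $F_n$ are constant on each interval $[jh,(j+1)h)$, so we may take $t\in h\Z$. In both cases it suffices to show that, along any subsequence on which $t_n$ satisfies \eqref{eq:c},
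\[
\sigma\sqrt n\,(U_n-F_n)(t_n)\to c\kappa,\qquad \sigma\sqrt n\,(L_n-F_n)(t_n)\to-c\kappa .
\]

\paragraph{Step 1: The bounds are valid.}
Choose any $P_n\in\cP_n$. Let $W=0$ in the nonlattice case. In the lattice case, let $W$ be uniform on $(-h,0)$ and independent of the $X_j$. Define
\begin{align*}
G_n(x)&:=\sigma\sqrt n\,\big[P_n(S_n+W\le t_n+x)-P_0(S_n+W\le t_n+x)\big],\\
\ell_n(x)&:=\sigma\sqrt n\,\big[P_0(S_n+W\le t_n+x)-F_n(t_n)\big].
\end{align*}
Then $G_n(0)=\sigma\sqrt n\,[P_n(S_n\le t_n)-F_n(t_n)]$. The functions $G_n$ are uniformly bounded by Lemma \ref{lem:apriori}. The functions $G_n+\ell_n$ are nondecreasing, and $\ell_n(x)\to cx$ by the local limit theorem.

By Helly's theorem, every subsequence has a further subsequence along which $G_n$ converges pointwise. Let $G$ be the right-continuous version of the limit. Then $cx+G(x)$ is nondecreasing, $G_n\to G$ outside a countable set, and
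\[
G(0-)\le\lim G_n(0)\le G(0).
\]

Let $g\in\cT$. The function $D$ associated with $P_n$ is integrable, with transform $\delta(\xi)/(-i\xi)$. Proposition \ref{prop:cf} and the inequality $1-|\cf(\xi)|^2\le\sigma^2\xi^2$ give
\begin{equation}\label{eq:annihilate}
\|G_n*g\|_\infty\le\frac{\sigma\sqrt n}{2\pi}\int|\widehat g(\xi)|\frac{|\delta(\xi)|}{|\xi|}\,d\xi
\le\frac{\sigma^2\sqrt n}{2\pi}\int|\widehat g|\,(1-|\cf|^2)^{(n-1)/2}.
\end{equation}
This tends to zero, because $|\cf|$ is bounded away from zero on the support of $\widehat g$. So $G*g=0$ by dominated convergence. By Lemma \ref{lem:synthesis}, $G/c'\in\cG$ for every $c'>c$, and \eqref{eq:symmetry} gives $\|G\|_\infty\le c\kappa$. We conclude that $\limsup|G_n(0)|\le c\kappa$.

\paragraph{Step 2: The bounds are approached.}
Let $G\in\cG$ be smooth with bounded derivative. Put $\psi:=G'$ in the nonlattice case and $\psi(x):=(G(x)-G(x-h))/h$ in the lattice case. Then $\psi$ is bounded and continuous, $\psi\ge-1$, and $E\psi(x+X)=0$ for all $x$ by Lemma \ref{lem:synthesis}(c). As in Example \ref{ex:construction}, $dP_n:=(1+\psi(S_n-t_n))\,dP_0$ belongs to $\cP_n$. Integrating over $X_n$ first,
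\[
P_n(S_n\le t_n)-F_n(t_n)=E_0\,w(S_{n-1}-t_n),
\]
where
\[
w(y):=E\big[\psi(y+X)\one_{\{y+X\le0\}}\big]=E\big[\psi(y+X)\big(\one_{\{y+X\le0\}}-\one_{\{y\le0\}}\big)\big].
\]
The first expression shows that $w$ is continuous outside a countable set. The second shows that $|w(y)|\le\|\psi\|_\infty P(|X|\ge|y|)$, which is integrable and nonincreasing in $|y|$. It also gives, in the nonlattice case,
\[
\int w(y)\,dy=E[G(0)-G(X)]=G(0).
\]
In the lattice case, $h\sum_{y\in h\Z}w(y)=G(0)$ in the same way, by telescoping. The local limit theorem now yields
\[
\sigma\sqrt n\,[P_n(S_n\le t_n)-F_n(t_n)]\to c\,G(0).
\]
By \eqref{eq:kappa} and \eqref{eq:symmetry}, $G(0)$ can be taken arbitrarily close to $\kappa$ or to $-\kappa$.
\end{proof}

\begin{corollary}\label{cor:nd}
Under Assumption \ref{ass:variance}, Theorem \ref{thm:main} remains true if $U_n$ and $L_n$ are defined using $(n-d)$-wise independence, where $1\le d=o(n)$.
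\end{corollary}

\begin{proof}
Step 2 applies unchanged, since the set of laws is larger. For Step 1, assume $d\le n/2$, write $e^{i\xi X_j}=\cf(\xi)+Y_j$ and expand:
\[
\delta(\xi)=\sum_{|I|>n-d}\cf(\xi)^{n-|I|}\,E\prod_{j\in I}Y_j .
\]
Split each $I$ into two sets of size at most $n-d$ and apply the Cauchy--Schwarz inequality. There are $e^{o(n)}$ terms, so $|\delta|\le e^{o(n)}(1-|\cf|^2)^{n/4}$. Thus $|\delta(\xi)/\xi|$ is still exponentially small on compact sets disjoint from $Z$. Lemma \ref{lem:smoothing} with a small fixed $\lambda$, together with \eqref{eq:beurling}, shows that the $G_n$ are uniformly bounded. The first inequality in \eqref{eq:annihilate} shows that $G_n*g\to0$. Step 1 used $P_n\in\cP_n$ only for these two facts.
\end{proof}

Sums of $k$-wise independent variables have mostly been studied for their order of approximation in $k$. Benjamini, Gurel-Gurevich and Peled \cite{BGP} bound the bias of the majority of fair bits by $O(k^{-1/2})$ and note that the parity example has bias of order $n^{-1/2}$. Weighted sums of fair bits are treated in \cite{DGJSV}, and more general product laws in \cite{GOWZ}. For $(n-1)$-wise independent continuous variables, sharp bounds are known for orthants: Kokol Bukov\v sek, Stopar and Trutschnig \cite{KST}, extending \cite{NU}, show that the largest possible change in the joint distribution function is $2^{-n}$. We are not aware of an earlier determination of the leading term for sums beyond two-point marginals.

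\section{The extremal marginal distribution}\label{sec:extremal}

Since $\operatorname{Re}Ee^{i\xi(X-m)}\ge1-\sigma^2\xi^2/2$, Lemma \ref{lem:firstzero} already gives $\kappa\le\pi\sigma/\sqrt2$. To obtain the best constant we use the tiling itself.

\begin{theorem}\label{thm:sqrt3}
Under Assumption \ref{ass:variance}, $\kappa\le\sqrt3\,\sigma$. Equality holds if and only if $\mu$ is the uniform law on an interval.
\end{theorem}

\begin{proof}
For the uniform law on $[0,1]$, the function $G(x)=\frac12-\{x\}$ belongs to $\cG$, where $\{x\}$ is the fractional part. Also $\lambda_0=2\pi$. So $\kappa=1/2=\sqrt3\,\sigma$ by Lemma \ref{lem:firstzero}.

The ratio $\kappa/\sigma$ is unchanged by translating or rescaling $\mu$. It therefore remains to prove that
\[
m=\tfrac12,\qquad \kappa=\tfrac12,\qquad \sigma^2\le\tfrac1{12}
\]
together force $\mu$ to be uniform on $[0,1]$.

\paragraph{Step 1: An identity for the extremal tiling.}
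The supremum in \eqref{eq:kappa} is attained. Indeed, apply Helly's theorem to a maximizing sequence and take the right-continuous version of the limit. This does not decrease the value at $0$, and the result lies in $\cG$ by Lemma \ref{lem:synthesis}(a). So fix $G\in\cG$ with $G(0)=\|G\|_\infty=1/2$.

Put $N(x):=x+G(x)$, and let $\nu$ be the image of the measure $dN$ under $x\mapsto-x$. Then
\begin{equation}\label{eq:N}
N(x)=\frac12+\int\big(\one_{\{r<0\}}-\one_{\{x<-r\}}\big)\,\nu(dr),\qquad EN(v-X)=v-\frac12 .
\end{equation}
Since $|G|\le G(0)=1/2$,
\begin{equation}\label{eq:nu}
\nu(I)\le|I|+1\ \text{ for every interval }I,\qquad \nu([0,r))\ge r\ \text{ for }r>0 .
\end{equation}
Taking increments in $v$ in \eqref{eq:N} gives the tiling property
\begin{equation}\label{eq:tiling}
\int P(X-r\in A)\,\nu(dr)=|A|\qquad\text{for Borel sets }A,
\end{equation}
where $|A|$ is Lebesgue measure.

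Let $Q(v):=3v^2-2v$, and define
\[
R(v):=\begin{cases}0,&v\le0,\\ Q(v),&0\le v\le1,\\ 1,&v\ge1,\end{cases}
\qquad M(y):=ER(X-y).
\]
We have $\int_0^1R'(v)\,dv=\int_0^1vR'(v)\,dv=1$. For $\theta\in\R$, integrate the identity $EN(v-\theta-X)=v-\theta-\frac12$ against $R'(v)\,dv$ and insert the first formula in \eqref{eq:N}. Fubini's theorem applies because $|N(x)-\frac12|\le|x|+1$. The result is
\begin{equation}\label{eq:key}
\theta=\int\big(M(r-\theta)-\one_{\{r<0\}}\big)\,\nu(dr).
\end{equation}

\paragraph{Step 2: Bounds on $M$.}
Put $Y:=(X-1)_+$, $p:=P(X>1)$ and $\omega(x):=\min(1,3x_+)$, and choose
\[
\theta:=E[\omega(Y)+Y],\qquad\text{so that}\quad 0\le\theta\le\min(4EY,\;p+EY).
\]
Clearly $M\le1$. Since $R\le Q$ and $\sigma^2\le1/12$,
\begin{equation}\label{eq:quadratic}
M(y)\le EQ(X-y)=3\sigma^2-\tfrac14+3y^2-y\le3y^2-y .
\end{equation}
Thus $M\le0$ on $[0,1/3]$, and $M<0$ on $(0,1/3)$.

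Next, $(Q-R)(1+x)=4x+3x^2$ for $x\ge0$. For $0\le s\le\theta$, we can therefore improve \eqref{eq:quadratic} to
\begin{align*}
M(-s)&\le3s^2+s-E\big[4(Y+s)+3(Y+s)^2;\,X>1\big]\\
&\le(s-4EY)+s\,(3s-4p-6EY)\le0 .
\end{align*}
So $M\le0$ on all of $[-\theta,1/3]$. Finally, $R(v)\le\omega(v-2/3)$ for all $v$, which gives
\begin{equation}\label{eq:tail}
M(\tfrac13+x)\le E\omega(Y-x)\qquad\text{for }x\ge0 .
\end{equation}

\paragraph{Step 3: $X\le1$ almost surely.}
Let $a:=\theta+1/3$. By Step 2, the integrand in \eqref{eq:key} is nonpositive for $r<a$. If $g\ge0$ is nonincreasing on $[a,\infty)$, then applying \eqref{eq:nu} to its level sets gives $\int_{[a,\infty)}g\,d\nu\le g(a)+\int_a^\infty g(r)\,dr$. Hence \eqref{eq:key} and \eqref{eq:tail} imply
\[
\theta\le E\Big[\omega(Y)+\int_0^Y\omega(x)\,dx\Big].
\]
But $\int_0^Y\omega<Y$ whenever $Y>0$. By the definition of $\theta$, we must have $Y=0$ almost surely, and so $\theta=0$.

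\paragraph{Step 4: $X$ is uniform.}
The integrand $M(r)-\one_{\{r<0\}}$ in \eqref{eq:key} is now nonpositive everywhere and has integral zero. So it vanishes $\nu$-almost everywhere. In particular $\nu((0,1/3))=0$, and \eqref{eq:nu} gives $\nu(\{0\})\ge1/3$.

This atom has two consequences. First, $X$ has a density, by \eqref{eq:tiling}. Second, $M(0)=0$, so equality holds in \eqref{eq:quadratic} at $y=0$. As $Q>R$ outside $[0,1]$, it follows that $X\in(0,1)$ almost surely.

For $\nu$-almost every $r>0$, we have $r\ge1/3$ and $M(r)=0$. Since $X-r<2/3$ and $R<0$ on $(0,2/3)$, this forces $X-r\le0$ almost surely. For $\nu$-almost every $r<0$, we have $M(r)=1$, which forces $X-r\ge1$ almost surely. So for $A\subseteq(0,1)$, \eqref{eq:tiling} reduces to $\nu(\{0\})P(X\in A)=|A|$. Hence $X$ is uniform on $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:universal}
For every law $\mu$ other than a point mass, with no moment assumption, the limit below exists and satisfies
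\[
\lim_{n\to\infty}\sqrt n\,\Delta_n\le\sqrt{\frac3{2\pi}} .
\]
The limit is positive if and only if $EX^2<\infty$ and $\cf$ has a real zero, and it then equals $\kappa/(\sigma\sqrt{2\pi})$. Equality holds in the bound if and only if $\mu$ is uniform on an interval.
\end{corollary}

\begin{proof}
If $EX^2=\infty$, use Lemma \ref{lem:apriori}. Otherwise combine Theorem \ref{thm:main}, Lemma \ref{lem:firstzero} and Theorem \ref{thm:sqrt3}.
\end{proof}

The constant $\sqrt{3/(2\pi)}$ is asymptotically best in the same sense as Esseen's constant for the central limit theorem \cite{Esseen}: the limit in $n$ is taken before the supremum over $\mu$. We do not prove the corresponding bound for marginals that vary with $n$.

\section{Probability bounds when the characteristic function has no zeros}\label{sec:zerofree}

If $\cf$ has no real zero, Corollary \ref{cor:universal} says only that $\Delta_n=o(n^{-1/2})$. We now find the rate under the following assumption, which replaces Assumption \ref{ass:variance}.

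\begin{assumption}\label{ass:decay}
The function $\cf$ has no real zero, $E|X|^\gamma<\infty$ for some $\gamma\in(0,1]$, and one of the following holds as $\xi\to\infty$, with constants $c,\beta>0$:
\[
\text{(i)}\ -\log|\cf(\xi)|\sim c\,\xi^\beta,\qquad\qquad\text{(ii)}\ -\log|\cf(\xi)|\sim\beta\log\xi .
\]
\end{assumption}

\begin{lemma}\label{lem:density}
Under Assumption \ref{ass:decay}, for large $n$, $F_n$ has a bounded $C^1$ density $f_n$ with $\|f_n'\|_\infty\le2\|f_n\|_\infty$. Moreover, $\|f_n\|_\infty\ge c_0n^{-1/\gamma}$ for some $c_0>0$.
\end{lemma}

\begin{proof}
As $\cf$ tends to zero, $\mu$ is nonlattice and $\sup_{|\xi|\ge1}|\cf(\xi)|<1$. Some fixed power of $|\cf|$ is integrable against $|\xi|\,d\xi$, so $\int_{|\xi|\ge1}|\xi||\cf(\xi)|^n\,d\xi$ is exponentially small. By Fourier inversion, $f_n$ exists and is the sum of a bounded function of exponential type at most $1$ and a function with exponentially small $C^1$ norm. The lower bound on $\|f_n\|_\infty$ follows from $E_0|S_n|^\gamma\le nE|X|^\gamma$ and Markov's inequality. Bernstein's inequality then gives the bound on $f_n'$.
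\end{proof}

\begin{theorem}\label{thm:zerofree}
Let Assumption \ref{ass:decay} hold.
\begin{enumerate}
\item[i)] In case (i), put $\lambda_n:=\big((\log n)/(2c)\big)^{1/\beta}$. Then $U_n(t)-F_n(t)$ and $F_n(t)-L_n(t)$ are both equal to
\[
\frac{\pi}{\lambda_n}\big(f_n(t)+o(\|f_n\|_\infty)\big),
\]
uniformly in $t$. In particular, $\Delta_n\sim\pi\|f_n\|_\infty/\lambda_n$.
\item[ii)] In case (ii), $\Delta_n=\|f_n\|_\infty\,n^{-1/(2\beta)+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/2)$. Put $\lambda^\pm:=(1\pm\epsilon)^{1/\beta}\lambda_n$ in case (i), and $\lambda^\pm:=n^{(1\pm\epsilon)/(2\beta)}$ in case (ii). Since $\cf$ is continuous and has no zero, the assumed decay gives
\begin{equation}\label{eq:frequencies}
\min_{[0,\lambda^-]}|\cf|^2\ge n^{-1+\epsilon-o(1)},\qquad
\tau:=\sum_{k\ge1}\frac{|\cf(k\lambda^+)|}{k}\le n^{-(1+\epsilon)/2+o(1)} .
\end{equation}
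Call a quantity \emph{negligible} if it tends to zero faster than every power of $n$. By Lemma \ref{lem:density}, such a quantity is $o(\|f_n\|_\infty/\lambda^+)$.

\paragraph{Step 1: The upper bound.}
Apply Lemma \ref{lem:smoothing} with $\lambda=\lambda^-$. The moment assumption gives $1-|\cf(\xi)|^2\le C|\xi|^\gamma$. So by Proposition \ref{prop:cf} and \eqref{eq:frequencies},
\[
\int_0^\lambda\frac{|\delta(\xi)|}\xi\,d\xi\le\frac{C\lambda^\gamma}{\gamma}\exp\big(-n^{\epsilon-o(1)}\big),
\]
which is negligible. By Lemma \ref{lem:density}, $|f_n(t-x)-f_n(t)|\le\|f_n\|_\infty\min(1,2|x|)$. Also $\int K_\lambda(x)\min(1,2|x|)\,dx=o(1/\lambda)$ as $\lambda\to\infty$. Using \eqref{eq:beurling}, we obtain
\begin{equation}\label{eq:upper}
|D(t)|\le\frac\pi{\lambda^-}\big(f_n(t)+o(\|f_n\|_\infty)\big),
\end{equation}
uniformly in $t$ and in $P\in\cP_n$.

\paragraph{Step 2: A sum concentrated near a lattice.}
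Let $h:=2\pi/\lambda^+$ and $Y:=\{X/h\}$. The law $\mu$ has no atoms, since $\cf$ tends to zero. So the distribution function $H$ of $Y$ is continuous, and $H(Y)$ is uniform on $[0,1]$. The function $H(y)-y$ vanishes at $0$ and $1$, and for $k\ne0$ its $k$th Fourier coefficient has modulus $|\cf(k\lambda^+)|/(2\pi|k|)$. Hence $|H(y)-y|\le\tau$ on $[0,1]$. Thus $\zeta(X):=h(H(Y)-Y)$ satisfies
\[
|\zeta(X)|\le h\tau,\qquad X+\zeta(X)\equiv hH(Y)\pmod h .
\]

Fix $t$. Let $T_1,\dots,T_{n-1}$ be independent and uniform on $[0,1)$, and let $T_n:=\{u-T_1-\dots-T_{n-1}\}$ for a constant $u$. Any $n-1$ of the $T_j$ are independent and uniform. Given the $T_j$, draw the $X_j$ independently, each from the conditional law of $X$ given $H(Y)=T_j$. The resulting law $P$ lies in $\cP_n$, and we can choose $u$ so that, almost surely,
\[
S_n+\Sigma\in t-\epsilon h+h\Z,\qquad\text{where}\quad\Sigma:=\sum_{j=1}^n\big(\zeta(X_j)-E\zeta(X)\big).
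\]
The last term of $\Sigma$ is at most $2h\tau$ in absolute value, and the others are independent. For large $n$, Hoeffding's inequality gives
\[
P(|\Sigma|\ge\epsilon h)\le2\exp\Big(-\frac{(\epsilon-2\tau)^2}{2n\tau^2}\Big),
\]
which is negligible by \eqref{eq:frequencies}. Outside this event, $S_n$ avoids $[t,t']$, where $t':=t+(1-2\epsilon)h$. Since $h\to0$, Lemma \ref{lem:density} gives, uniformly in $t$,
\begin{equation}\label{eq:gap}
\begin{aligned}
D(t)-D(t')&=F_n(t')-F_n(t)-P(t<S_n\le t')\\
&=(1-2\epsilon)\frac{2\pi}{\lambda^+}\big(f_n(t)+o(\|f_n\|_\infty)\big).
\end{aligned}
\end{equation}

\paragraph{Step 3: Conclusion.}
In case (i), \eqref{eq:upper} and \eqref{eq:gap} show that $D(t)$ and $-D(t')$ are both at least
\[
\Big(\frac{2(1-2\epsilon)}{(1+\epsilon)^{1/\beta}}-\frac1{(1-\epsilon)^{1/\beta}}\Big)\frac{\pi f_n(t)}{\lambda_n}-o\Big(\frac{\|f_n\|_\infty}{\lambda_n}\Big).
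\]
Here we used $f_n(t')=f_n(t)+o(\|f_n\|_\infty)$. Every real number can serve as $t$, and also as $t'$. Combining this with \eqref{eq:upper} and letting $\epsilon\to0$ proves i). In case (ii), the same two estimates give
\[
(1-2\epsilon-o(1))\frac{\pi\|f_n\|_\infty}{\lambda^+}\le\Delta_n\le(1+o(1))\frac{\pi\|f_n\|_\infty}{\lambda^-}
\]
for every $\epsilon\in(0,1/2)$, which proves ii).
\end{proof}

Fixing a sum of uniform variables modulo $1$ is a standard way to produce $(n-1)$-wise independence (see \cite{KST}). Confining a sum of fair bits to a residue class under limited independence is studied in \cite{BHLV}. Step 2 applies the first idea to variables that are only approximately uniform modulo $h$, and Step 1 shows that in case (i) the construction is asymptotically optimal.

\section{Examples}\label{sec:examples}

\begin{example}[Coins and dice]
Let $\mu$ be uniform on $\{0,\dots,q-1\}$, where $q\ge2$. Every $G\in\cG$ satisfies
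\[
0=\frac1q\sum_{j=0}^{q-1}G(j)\ge G(0)-\frac{q-1}2 .
\]
Equality holds for the $q$-periodic function that is linear between consecutive integers and has $G(j)=(q-1)/2-j$ for $0\le j<q$. Hence $\kappa=(q-1)/2$. As $\sigma^2=(q^2-1)/12$,
\[
\Delta_n\sim\sqrt{\frac{q-1}{q+1}}\,\sqrt{\frac3{2\pi n}} .
\]
For $q=2$ this agrees with the value \eqref{eq:coin} obtained from \cite{NRT}. The fair coin thus falls short of the worst case by a factor $\sqrt3$.
\end{example}

\begin{example}[A single pair of zeros]
The density $x^2\varphi(x)$ has variance $3$ and characteristic function $(1-\xi^2)e^{-\xi^2/2}$. By Lemma \ref{lem:synthesis}, the distributional Fourier transform of any $G\in\cG$ is supported on $\{-1,1\}$. Since $G$ is bounded, $G(x)=a\cos(x+b)$, and \eqref{eq:G} requires $|a|\le1$. So $\kappa=1$ and $\Delta_n\sim(6\pi n)^{-1/2}$. This law and the uniform law show that both inequalities in Lemma \ref{lem:firstzero} are sharp.
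\end{example}

\begin{example}[Stable laws]
Let $\cf(\xi)=e^{-|\xi|^\alpha}$ with $0<\alpha\le2$. Then $\|f_n\|_\infty=\Gamma(1+1/\alpha)/(\pi n^{1/\alpha})$, and Theorem \ref{thm:zerofree} gives
\[
\Delta_n\sim\Gamma\Big(1+\frac1\alpha\Big)\Big(\frac2{n\log n}\Big)^{1/\alpha}.
\]
Table \ref{tab:rates} lists the normal and Cauchy cases with some others. The logistic law has $\cf(\xi)=\pi\xi/\sinh\pi\xi$ and $\sigma=\pi/\sqrt3$. The gamma law of shape $a$ has $|\cf(\xi)|=(1+\xi^2)^{-a/2}$. For both, $\|f_n\|_\infty\sim(2\pi n\sigma^2)^{-1/2}$ by the local limit theorem for densities. The gamma laws show that every decay exponent greater than $1/2$ occurs.
\end{example}

\begin{table}[ht]
\centering
\caption{The largest error $\Delta_n$. It does not depend on location or scale.}\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Marginal law & Real zeros of $\cf$ & $\Delta_n$\\ \hline
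Uniform on an interval & yes & $\sim\sqrt{3/(2\pi n)}$\\
Fair coin \cite{NRT} & yes & $\sim\sqrt{1/(2\pi n)}$\\
Density $x^2\varphi(x)$ & yes & $\sim\sqrt{1/(6\pi n)}$\\ \hline
Normal & no & $\sim\sqrt{\pi/(2n\log n)}$\\
Logistic & no & $\sim\sqrt{6\pi}/(\sqrt n\log n)$\\
Gamma with shape $a$ & no & $n^{-1/2-1/(2a)+o(1)}$\\
Cauchy & no & $\sim2/(n\log n)$\\
Biased coin \cite{NRT} & no & exponentially small\\ \hline
\end{tabular}
\end{table}

\begin{example}[Makarov bounds]
Following \cite{NRT}, one can bound $P(S_n\le t)$ by applying Makarov's bounds to the pair $(S_{n-1},X_n)$, whose two marginal laws are known.

For the uniform law on $[0,1]$, this loses nothing. In fact, for all $n\ge2$,
\[
U_n(t)=F_{n-1}(t),\qquad L_n(t)=F_{n-1}(t-1).
\]
These bounds hold for every coupling of the pair, since $S_{n-1}\le S_n\le S_{n-1}+1$. To see that they are sharp, take $X_1,\dots,X_{n-1}$ independent and $X_n=\{u-S_{n-1}\}$. Then $S_n$ is the least point of $u+\Z$ that is at least $S_{n-1}$. The choice $u=t$ attains the upper bound, and $u\downarrow t$ approaches the lower bound.

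For the standard normal law, with distribution function $\Phi$, the Makarov upper bound at $t=0$ is
\[
\min_{u\in\R}\Big[\Phi\Big(\frac u{\sqrt{n-1}}\Big)+\Phi(-u)\Big]=\frac12+(1+o(1))\sqrt{\frac{\log n}{2\pi n}},
\]
the minimum being attained at $u\sim\sqrt{\log n}$. By Theorem \ref{thm:zerofree}, the sharp bound is
\[
U_n(0)=\frac12+(1+o(1))\sqrt{\frac{\pi}{2n\log n}} .
\]
So the Makarov bound overstates the possible error by a factor asymptotic to $(\log n)/\pi$.
\end{example}

\end{document}
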